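# Optimal Generalization Bounds for Game-Theoretic Machine Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Game-theoretic machine learning (GTML) fits a Markov model of self-interested agents and then optimizes a mechanism by simulating that model on recorded users. When the mixing coefficients decay like $k^{-\gamma}$, the generalization bound of Li et al. (2015) needs at least order $\epsilon^{-2-2/\gamma}$ users to reach accuracy $\epsilon$. It also requires the stationary distribution to be Lipschitz in the mechanism. We drop that requirement and determine the necessary number of users up to constant factors. For a mechanism space of dimension $d$ with $\kappa$ outcomes per period, it is $\Theta(d\,\epsilon^{-\max\{2,1+2/\gamma\}}\log\kappa)$, with an extra factor $\log^2(1/\epsilon)$ at $\gamma=2$. For mixing time $\tau$ it is $\Theta(d\tau^2\epsilon^{-2}\log\kappa)$. The upper bounds hold for any number of behavior profiles and have exponential tails. They are attained by bi-level empirical risk minimization over short rollouts on reshuffled users. Under the hypotheses of Li et al., the same method lowers their exponent to $\max\{2,1+1/\gamma\}$.

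## 1 Introduction

A search engine that changes its auction also changes the bids it will receive. Users arrive at random, advertisers observe signals such as ranks and clicks, and the advertisers then revise their bids. The quality of a mechanism is therefore its long-run performance under the behavior it induces. GTML (He et al. 2013; Tian et al. 2014) estimates this performance in two stages. It learns a behavior model from $T_1$ observed transitions, and then evaluates mechanisms by simulation on $T_2$ recorded users.

How much data does this take? Earlier answers fall into three groups.

- **Bounds for GTML.** Li et al. (2015) assume that the stationary distribution is $\alpha$-Lipschitz in the mechanism and that the mixing coefficients are $O(k^{-\gamma})$. For $s<\gamma$, their total error bound has the form
$$O(e^{-cT_1})+O\Big(N\big(\mathcal N_1e^{-c(\epsilon-\alpha\delta)^2T_2^{s/(1+s)}}+T_2^{(s-\gamma)/(1+s)}\big)\Big).\tag{1}$$
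Here $N$ is a $\delta$-covering number of the mechanism space and $\mathcal N_1$ is a covering number of the losses. Sharper empirical process bounds under mixing (Deb and Mukherjee 2024) concern a single data process that does not depend on the hypothesis.
- **Policy search with shared randomness.** Kearns, Mansour, and Ng (2000) and Ng and Jordan (2000) evaluate a whole policy class on common simulations. At horizon $m$ and VC dimension $d$, trajectory trees need about $dm/\epsilon^2$ simulations, each of which here consumes $m$ users. Taking $m\asymp\epsilon^{-1/\gamma}$ gives $d\epsilon^{-2-2/\gamma}$ users, the same exponent as (1). The linear growth of dimension with horizon can really occur, as shown for autoregressive learning (Joshi et al. 2025; Hanneke, Mehalel, and Moran 2026).
- **Minimax bounds for tabular decision processes.** Rates that are optimal up to logarithms are known with exogenous inputs (Wan et al. 2024; Pla et al. 2026) and for offline average-reward learning (Zurek, Zamir, and Chen 2025). These methods optimize over all policies by dynamic programming. In GTML one mechanism from a prescribed space must serve in every state.

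This paper gives a total error bound whose user requirement is optimal. The dependence on $\epsilon$ compares as follows, with logarithms omitted.

| Result | Hypothesis on mechanisms | Users |
|---|---|---|
| Li et al. (2015) | Lipschitz, finite cover | at least $\epsilon^{-2-2/\gamma}$ |
| Theorem 3.7 | Lipschitz, finite cover | $\epsilon^{-\max\{2,1+1/\gamma\}}$ |
| Trajectory trees | finite dimension | $\epsilon^{-2-2/\gamma}$ |
| Theorems 3.6 and 3.8 | finite dimension | $\epsilon^{-\max\{2,1+2/\gamma\}}$, optimal |

For two mechanisms, the threshold for the rate $\epsilon^{-2}$ is the familiar $\gamma=1$. For a space of finite dimension it moves to $\gamma=2$. The reason is that agents who probe a mechanism for $k$ periods can react to $k$ of its digits.

To obtain the upper bound, we change the second-level empirical risk into a U-statistic of the users and chain its linear part over the horizons $1,2,4,\dots$. Long horizons have large covering numbers but carry little variance. For the lower bound, we construct agents who occasionally run a binary search on a reserve price. We close with sponsored search, where our guarantee does not depend on the number of bid profiles.

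## 2 GTML Framework

Table 1 collects the notation.

### 2.1 Mechanisms in Internet Applications

Let $\mathcal A$ be the mechanism space and $\mathcal U$ the user space. The behavior space $\mathcal B$ and the signal space $\mathcal H$ are finite. Users $u_t$ are i.i.d. with unknown law $\mathcal D$. In period $t$ the agents have behavior profile $b_t$. Mechanism $a$ sends the signal $h_t=sig(a,b_t,u_t)$ and incurs the loss $\ell_t=L(a,b_t,u_t)$. Both maps are known, and losses are rescaled to $[0,1]$. As usual, we assume that the suprema below are measurable and that minimizers exist.

### 2.2 Markov Agent Behavior Model

A behavior model $M$ draws $b_{t+1}$ from $M_{h_t}(b_t,\cdot)$. The true model is $M^*$, and $b_1$ has a known law $\nu$. Put $x_t=(b_t,u_t)$. We assume that under $M^*$ each mechanism $a$ has a stationary law $\pi_a$ with
$$\mathbb E\,\|\mathrm{Law}(x_{s+k}\mid x_s)-\pi_a\|_{TV}\le\beta(k)\qquad(s\ge1,\ k\ge0),\tag{2}$$
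where $\beta$ is positive and nonincreasing, and $\beta(0)=1$. For a stationary start, this is the $\beta$-mixing condition of Li et al. We consider two cases.

- *Algebraic mixing:* $\beta(k)=\min\{1,\beta_0(1+k)^{-\gamma}\}$, with $\beta_0\ge1$ and $\gamma>0$.
- *Geometric mixing:* $\beta(k)=2^{-\lfloor k/\tau\rfloor}$ for an integer $\tau\ge1$. This holds if every mechanism has mixing time at most $\tau$.

Positive constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, may depend on $(\beta_0,\gamma)$ in the algebraic case. They are otherwise absolute unless we say so.

### 2.3 Bi-Level Empirical Risk Minimization

The first level learns $\hat M$ from $T_1$ transitions, by maximum likelihood or by counting. The second level receives $n=T_2$ users, independent of those transitions.

Let $F^M_{a,k}(v_1,\dots,v_k)$ be the expected loss in period $k$ under $(a,M)$ when the users of periods $k,k-1,\dots,1$ are $v_1,\dots,v_k$. Thus $v_1$ is the most recent user. Write $F_{a,k}$ for $M=M^*$ and $\hat F_{a,k}$ for $M=\hat M$. For a function $F$ on $\mathcal U^m$, let $U_nF$ be its average over all ordered $m$-tuples of recorded users with distinct indices.

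Fix a power of two $m\le n/2$ and define
$$\hat{\mathcal R}(a)=U_n\hat F_{a,m},\qquad\hat a=\arg\min_{a\in\mathcal A}\hat{\mathcal R}(a).$$
We call this *shuffled replay*. It replaces the single pass through the users analyzed by Li et al., and all our upper bounds concern it. U-statistics built from the driving noise of a Markov chain also appear, with a central limit theorem, in arXiv:2612.43484.

## 3 Generalization Analysis for GTML

The risk of $a$ is $\mathcal R(a)=\mathbb E_{\pi_a}L(a,b,u)$, and $a^*$ is its minimizer. The generalization error satisfies
$$\mathcal R(\hat a)-\mathcal R(a^*)\le2\,\mathrm{err},\qquad\mathrm{err}:=\sup_a|\hat{\mathcal R}(a)-\mathcal R(a)|.$$
With $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, define the *behavior learning error* $\Delta$ by
$$\Delta^2=\sup_{a,t}\ \mathbb E\,H^2\big(M^*_{h_t}(b_t,\cdot),\hat M_{h_t}(b_t,\cdot)\big).$$
The expectation follows the true chain of $a$, with $\hat M$ held fixed. The *mechanism learning error* is
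$$\Xi=\sup_a|U_n\hat F_{a,m}-\mathbb E_{\mathcal D^m}\hat F_{a,m}|.$$

Put $\beta_k=\beta(\lfloor k/4\rfloor)$. Unless indicated otherwise, sums over $k$ run through $1,2,4,\dots,m$. All proofs are in the supplementary material.

**Theorem 3.1.** *For every $\hat M$,*
$$\mathrm{err}\le\beta_m+4\Delta\sum_k\sqrt{k\beta_k}+12m\Delta^2+\Xi.$$

The learned model need not mix.

### 3.1 Error Bound for Behavior Learning

The bounds in this subsection follow from standard arguments. Let $N_{\min}$ be the smallest number of observed transitions out of a pair $(b,h)$.

**Theorem 3.2.** *For $t\ge1$, each of the following holds with probability at least $1-e^{-t}$.*

*(a) Parametric learning. Suppose $M^*$ lies in a family whose log-probabilities are Lipschitz in a parameter ranging over a bounded subset of $\mathbb R^{d_0}$, such as the truncated Gaussian family. With $C$ depending on the family, maximum likelihood gives*
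$$\Delta^2\le C\big(d_0\log(2T_1)+t\big)/N_{\min}.$$

*(b) Non-parametric learning. Transition frequencies give*
$$\Delta^2\le2\big(|\mathcal B|+\log(|\mathcal B||\mathcal H|T_1)+t\big)/N_{\min}.$$

Li et al. assume that the logging chain is ergodic and visits every pair. Then $N_{\min}$ grows linearly in $T_1$, except with exponentially small probability (Glynn and Ormoneit 2002). Hence $P(\Delta^2>x)$ decays exponentially in $T_1$ for each $x>0$.

### 3.2 Error Bound for Mechanism Learning

#### Rollout Covering Number of the Mechanism Space

**Definition 3.3.** The *rollout covering number* $\mathcal N^{(k)}(\eta)$ is the least $N$ such that, for every model $M$ and probability measure $Q$ on $\mathcal U^k$, the class $\{F^M_{a,k}\}_{a\in\mathcal A}$ contains an $\eta$-net in $L_1(Q)$ of size at most $N$.

For integers $d\ge1$ and $\kappa\ge2$, the space $\mathcal A$ has *dimension $(d,\kappa)$* if:

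- $sig(a,b,u)$ is a function of $b$, $u$ and an *outcome* $o(a,b,u)\in\{1,\dots,\kappa\}$;
- the classes $\{o(a,\cdot,\cdot)\}_a$ and $\{L(a,\cdot,\cdot)\}_a$ have pseudo-dimension at most $d$.

One may always take the outcome to be the signal itself. The dimension concerns a single period and involves no metric on $\mathcal A$.

**Theorem 3.4.** *If $\mathcal A$ has dimension $(d,\kappa)$, then for $0<\eta\le1$,*
$$\log\mathcal N^{(k)}(\eta)\le Cd\big(\min\{k\log\kappa,\ \log(k\kappa|\mathcal B|)\}+\log(1/\eta)\big).$$

#### Uniform Convergence Bound

**Theorem 3.5.** *Let $E_k$ be nondecreasing, with $E_k\ge\max\{\log\mathcal N^{(k)}(\beta(k)),\log 2k\}$ for $k\le m$. For every $\hat M$ and $t\ge1$, with probability at least $1-5e^{-t}$ over the users,*
$$\Xi\le C\left(\beta_m+\sum_k\sqrt{\frac{k\beta_k(E_k+t)}{T_2}}+\frac{m(E_m+t)}{T_2}+m\Delta^2\right).$$

*Remark 1.* Each lag $k$ is charged the complexity $E_k$ of its own horizon. When $E_k\asymp dk$ and $\beta_k\asymp k^{-\gamma}$, the terms of the sum scale as $k^{1-\gamma/2}$. This produces the threshold $\gamma=2$.

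*Remark 2.* Li et al. argue that their $\delta$-sample sharing is needed when $\mathcal A$ is infinite. Their example simulates different mechanisms with independent noise. Shuffled replay averages that noise out and needs no sharing radius.

### 3.3 The Total Error Bound

For $j\in\{1,2\}$ and $0<\epsilon<1/2$, define
$$s_j(\epsilon)=\begin{cases}\epsilon^{-1-j/\gamma},&\gamma<j,\\ \epsilon^{-2}\log^2(1/\epsilon),&\gamma=j,\\ \epsilon^{-2},&\gamma>j.\end{cases}$$
From now on, $m$ is the smallest power of two with $\beta_m\le c_*\epsilon$, where $c_*$ is a small absolute constant.

**Theorem 3.6 (main result).** *Let $\mathcal A$ have dimension $(d,\kappa)$. Under algebraic mixing, set*
$$V=s_1(\epsilon),\qquad W=d\min\{s_2(\epsilon)\log\kappa,\ s_1(\epsilon)\log(\kappa|\mathcal B|/\epsilon)\}.$$
*Under geometric mixing, set*
$$V=\frac{\tau}{\epsilon^2},\qquad W=\frac{d\tau}{\epsilon^2}\min\{\tau\log\kappa,\ \log(\tau\kappa|\mathcal B|)\}.$$
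*In either case, if $T_2\ge CW$, then*
$$P\big(\mathcal R(\hat a)-\mathcal R(a^*)>\epsilon\big)\le P(\Delta^2>c/V)+5e^{-cT_2/V}.$$

The hypotheses of Li et al. do not limit the dimension of the signals, so we also treat their setting directly. Lipschitz continuity and a $\delta$-cover split $\mathcal A$ into $N$ cells with centers $g_i$, such that $\|\pi_a-\pi_{g_i}\|_{TV}\le\alpha\delta$ on cell $i$. With sample sharing, a mechanism is replayed with its own loss and the signals of its center. The start law may depend on the cell, which permits their stationary start. Let $\mathcal N_1(\eta,T_2)$ be the largest empirical $\ell_1$ covering number of the losses of one cell on $T_2$ points.

**Theorem 3.7.** *In this setting, under algebraic mixing and for $T_2\ge2m$,*
$$P(\mathrm{err}>\alpha\delta+\epsilon)\le P\big(\Delta^2>c/s_1(\epsilon)\big)+C\epsilon^{-1/\gamma}N\,\mathcal N_1(c\epsilon,T_2)\,e^{-cT_2/s_1(\epsilon)}.$$

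Compared with (1), the polynomial tail disappears and the exponent is linear in $T_2$. If the Lipschitz and mixing hypotheses are placed on $\hat M$, as in Li et al., apply the theorem with $\hat M$ as the true model. Then $\Delta=0$, and the result replaces the uniform convergence bound in their error decomposition.

We now show that these user requirements are necessary.

**Theorem 3.8.** *Let $\epsilon\le c$. Suppose a learner knows everything except $\mathcal D$, including $M^*$, and receives $T_2$ users. Suppose its generalization error is at most $\epsilon$ with probability at least $0.95$ on every system in one of the following classes.*

*(a) For algebraic mixing and dimension $(d,\kappa)$, necessarily $T_2\ge c\,d\,s_2(\epsilon)\log\kappa$.*

*(b) For geometric mixing, dimension $(d,\kappa)$ and $|\mathcal B|\le S$, where $S\ge(9d\tau\kappa)^2$, necessarily*
$$T_2\ge c\,d\tau\epsilon^{-2}\min\{\tau\log\kappa,\ \log S\}.$$

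*(c) For algebraic mixing with $\gamma\ne1$ and two mechanisms, necessarily $T_2\ge c\,s_1(\epsilon)$.*

We draw three conclusions.

1. Parts (a) and (b) match Theorem 3.6 up to constants, including the logarithm at $\gamma=2$. Part (a) is a worst case over finite behavior spaces, whose size may grow as $\epsilon\to0$.
2. A space of two mechanisms is automatically Lipschitz. Part (c) therefore shows that the exponent in Theorem 3.7 is optimal for learners that cannot sample the unknown stationary laws.
3. Optimality is claimed for the user sample only. If the learner also receives a behavior trajectory started from $\nu$, the lower bounds hold for $T_1+T_2$, since $T_1$ extra users suffice to simulate that trajectory.

### 3.4 Application to Sponsored Search Auctions

Consider the two-slot generalized second-price auction with a reserve price $a(q)$ for query $q$. A user consists of a query and click indicators $c_1,c_2$. With ranked bids $1/2\ge b^{(1)}\ge b^{(2)}\ge b^{(3)}\ge0$ for that query, the loss is
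$$L=1-\sum_{i=1}^2c_i\max\{b^{(i+1)},a(q)\}\,\mathbf 1\{a(q)\le b^{(i)}\}.$$
Assume that for each $(b,u)$ the signal is a step function of the reserve with at most $\kappa$ pieces. For example, $\kappa=3$ if advertisers learn which ads were shown and clicked.

**Corollary 3.9.** *If the reserve functions have pseudo-dimension at most $d$, then $\mathcal A$ has dimension $(Cd,\kappa)$. Under algebraic mixing, the conclusion of Theorem 3.6 holds once $T_2\ge Cd\,s_2(\epsilon)\log\kappa$.*

The corresponding bound of Li et al. contains the factor $T_2^{16|\mathcal B|d}$, and $|\mathcal B|$ is exponential in the number of advertisers. Corollary 3.9 also allows the stationary law to jump when a reserve crosses a bid.

## 4 Conclusion and Future Work

We have determined how many users GTML needs for mechanism spaces of finite dimension, under both algebraic and geometric mixing. Shuffled replay attains this number without any continuity assumption. Two questions remain open: choosing the horizon without knowing a mixing bound, and minimizing the empirical risk efficiently.

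| Notation | Meaning |
|---|---|
| $T_1$, $T_2=n$ | numbers of transitions and users |
| $m$ | replay horizon |
| $F_{a,k}$, $\hat F_{a,k}$ | period-$k$ loss given the users, under $M^*$ and $\hat M$ |
| $\beta_k$ | $\beta(\lfloor k/4\rfloor)$ |
| $\Delta$, $\Xi$ | behavior and mechanism learning errors |
| $E_k$ | bound on the log rollout covering number |
| $d$, $\kappa$ | pseudo-dimension and number of outcomes |

*Table 1: Notation.*

## Supplementary Material

Sections A and B treat $\hat M$ as fixed, except in the proof of Theorem 3.2. The proofs of Theorems 3.1 and 3.5 allow the start law to depend on $a$. Since losses lie in $[0,1]$, condition (2) and the Markov property give
$$\mathrm{Var}\big(\mathbb E[\ell_{s+k}\mid x_1,\dots,x_s]\big)\le\beta(k),\qquad\|\mathrm{Law}(x_{1+k})-\pi_a\|_{TV}\le\beta(k).\tag{3}$$

### A. Behavior Learning

The next lemma combines Hellinger subadditivity (Jayram 2009) with a variance-sensitive change of measure, in the spirit of Wang et al. (2025).

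**Lemma A.1.** *For every $a$ and every power of two $m$, with norms and expectations under $\mathcal D^m$,*
$$\|\hat F_{a,m}-F_{a,m}\|_2\le6\sqrt m\,\Delta,\qquad|\mathbb E\hat F_{a,m}-\mathbb EF_{a,m}|\le4\Delta\sum_k\sqrt{k\beta_k}+12m\Delta^2.$$

*Proof.* Let $P$ and $\hat P$ be the laws of $(x_1,\dots,x_m)$ under $M^*$ and $\hat M$. Let $e_t$ be the squared Hellinger distance between their rows at $(b_t,h_t)$. Put
$$r_t=\sqrt{\hat M_{h_t}(b_t,b_{t+1})/M^*_{h_t}(b_t,b_{t+1})}\in[0,\infty],\qquad g_t=r_1\cdots r_t,\qquad g_0=1.$$
Let $\sigma$ be the first $t<m$ with $g_t>2$, or $\sigma=m$ if there is none. Let $P'$ use $\hat M$ for transitions $t\le\sigma$ and $M^*$ afterwards. Write $p,p'$ for the densities of $P,P'$, and let $g=\sqrt{p'/p}$.

Set $w_t=g_{t-1}\mathbf 1\{t\le\sigma\}\le2$. Under $P$,
$$g-1=\sum_{t<m}\zeta_t-A,\qquad\zeta_t=w_t(r_t-1+e_t/2),\qquad A=\tfrac12\sum_{t<m}w_te_t.$$
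Given $x_1,\dots,x_t$, the variable $r_t-1$ has mean $-e_t/2$ and second moment at most $e_t$. So the $\zeta_t$ are martingale differences with $\mathbb E\zeta_t^2\le4\Delta^2$, and $\mathbb EA\le m\Delta^2$. Consequently
$$H^2(P,P')=2-2\mathbb Eg\le2m\Delta^2.$$

On $\{\sigma<m\}$ we have $p'\le4(\sqrt{p'}-\sqrt p)^2$. Off that event, $P'$ and $\hat P$ agree. Thus $\|P'-\hat P\|_{TV}\le8m\Delta^2$. Since $H^2\le2\,TV$, the triangle inequality gives $H(P,\hat P)\le6\sqrt m\Delta$.

For fixed users, $|\hat F_{a,m}-F_{a,m}|$ is at most the Hellinger distance between the two conditional path laws. The mean square of that distance is $H^2(P,\hat P)$. This proves the first claim.

Let $f=\ell_m-\mathbb E_P\ell_m$. The identity $p'-p=(\sqrt{p'}-\sqrt p)^2+2\sqrt p(\sqrt{p'}-\sqrt p)$ gives
$$|\mathbb E_{P'}f|\le4m\Delta^2+2\Big|\mathbb E_P\,f\sum_{t<m}\zeta_t\Big|.$$
Group the indices by $k\le m-t<2k$. A group sum has mean zero and $L_2$ norm at most $2\sqrt k\Delta$, and it depends only on $x_1,\dots,x_{m-k+1}$. By (3), its covariance with $f$ is at most $2\Delta\sqrt{k\beta(k-1)}\le2\Delta\sqrt{k\beta_k}$ in absolute value. Sum over the groups and add $\|P'-\hat P\|_{TV}$. ∎

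**Proof of Theorem 3.1.** By (3), $|\mathbb EF_{a,m}-\mathcal R(a)|\le\beta(m-1)\le\beta_m$. Combine this with Lemma A.1. ∎

**Proof of Theorem 3.2.** It suffices to bound the largest squared Hellinger error of a row.

(a) We use the standard likelihood argument (Zhang 2006). Choose at most $(CT_1)^{d_0}$ models that approximate every model in the family within $1/T_1$ in all log-probabilities. For such a model $M$, let $\Lambda(M)$ be its likelihood ratio against $M^*$. Let $e_i(M)$ be its squared Hellinger error at the $i$th visited row.

The square root of the $i$th one-step ratio has conditional mean $1-e_i/2\le e^{-e_i/2}$. Hence $\mathbb E[\sqrt{\Lambda(M)}\,e^{\sum_ie_i(M)/2}]\le1$. With probability at least $1-e^{-t}$, all the chosen models therefore satisfy
$$\sum_ie_i(M)\le2d_0\log(CT_1)+2t-\log\Lambda(M).$$
The model approximating $\hat M$ has $\log\Lambda\ge-1$, and each of its rows is within Hellinger distance $1/T_1$ of the row of $\hat M$. Every row occurs at least $N_{\min}$ times in the sum, which proves (a).

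(b) Let $\hat\mu_j$ be the empirical law of $j$ independent draws from a law $\mu$ on $\mathcal B$. Agrawal (2020) proves
$$\mathbb E\,e^{\lambda KL(\hat\mu_j\|\mu)}\le(1-\lambda/j)^{-(|\mathcal B|-1)}\qquad(0\le\lambda<j).$$
Taking $\lambda=j/2$ and using $H^2\le KL$ gives $P(H^2>x)\le2^{|\mathcal B|}e^{-jx/2}$. Realize the successive transitions out of each pair as an i.i.d. sequence, and take a union bound over pairs and over $j\le T_1$. ∎

### B. Mechanism Learning

**Proof of Theorem 3.4.** We combine trajectory trees (Kearns, Mansour, and Ng 2000) with the packing argument of Dudley (1978).

Draw in advance $b_1$ and an independent successor for every triple $(t,b,h)$. Let $z$ consist of these draws and the $k$ users. The period-$k$ loss is a deterministic function $f_a(z)$, and $F^M_{a,k}$ is its average over the advance draws. By Jensen's inequality, it suffices to cover $\{f_a\}$ under an arbitrary law of $z$.

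For fixed $z$, the profile $b_t$ is determined by the first $t-1$ outcomes. So at most $\Gamma=\min\{\kappa^k,k|\mathcal B|\}$ pairs $(t,b)$ are reached by some mechanism. Take $l\ge d$ points $(z_i,y_i)$. The pattern $(\mathbf 1\{f_a(z_i)>y_i\})_i$ is determined by at most $l\Gamma\kappa$ fixed threshold tests on outcomes and $l\Gamma$ on losses. By Sauer's lemma there are at most $(el\Gamma\kappa/d)^{2d}$ patterns.

Suppose $N$ of the $f_a$ are pairwise more than $\eta$ apart in $L_1$, where $\log N\ge d$. Draw $l=\lceil2\eta^{-1}\log N\rceil$ independent points, with $y_i$ uniform on $[0,1]$. A given pair has equal patterns with probability at most $e^{-\eta l}\le N^{-2}$, so some draw separates all pairs. Hence $x=(\log N)/d$ satisfies
$$x\le2\log(3ex\Gamma\kappa/\eta),$$
and therefore $x\lesssim\log(\Gamma\kappa/\eta)$. A maximal separated set is a net. ∎

For $F:\mathcal U^k\to[0,1]$, define the Hájek projection under $\mathcal D^k$ by
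$$\psi_jF(u)=\mathbb E[F\mid v_j=u]-\mathbb EF,\qquad\phi F=\sum_{j\le k}\psi_jF.$$
The variables $\psi_jF(v_j)$ are projections of $F$ onto mutually orthogonal subspaces. For any set $J$ of coordinates, Cauchy–Schwarz and Bessel's inequality give
$$\Big\|\sum_{j\in J}\psi_jF\Big\|_{L_2(\mathcal D)}^2\le|J|\,\mathrm{Var}\big(\mathbb E[F\mid v_J]\big).\tag{4}$$
This also applies to differences of such functions. Write $P_n$ for the average over the $n$ users.

We need an auxiliary linearization estimate. The closest published result, by Ritzwoller and Syrgkanis (2024), allows sub-exponential kernels but has the square of the logarithmic confidence term. We therefore prove the bounded case in the form we use. The choice of conditioning index below comes from correlation rounding and entropic de Finetti theorems (Raghavendra and Tan 2012; Berta, Gavalakis, and Kontoyiannis 2024).

**Lemma B.1.** *Let $F:\mathcal U^m\to[0,1]$, $n\ge2m$ and $t\ge1$. Then $Z=U_nF-\mathbb EF-P_n\phi F$ satisfies $P(|Z|>14mt/n)\le2e^{-t}$.*

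*Proof.* We first show that for any probability measure $\mu\ll\mathcal D$,
$$|\mathbb E_{\mu^m}F-\mathbb EF-\mathbb E_\mu\phi F|\le6m\,KL(\mu\|\mathcal D).\tag{5}$$
Let $\xi_i=\sqrt{d\mu/d\mathcal D}(v_i)-1$ and $h^2=\mathbb E\xi_i^2=-2\mathbb E\xi_i$. Let $g_i=\prod_{j\le i}(1+\xi_j)$. The expression inside the absolute value in (5) is
$$\mathbb E\Big[F\Big((g_m-1)^2+2\sum_i(g_{i-1}-1)\xi_i-\sum_i\xi_i^2\Big)\Big].$$
We have $\mathbb E(g_i-1)^2=2-2(1-h^2/2)^i\le mh^2$. In the middle sum, write $\xi_i=(\xi_i-\mathbb E\xi_i)-h^2/2$. The martingale part has $L_2$ norm at most $mh^2$. The other part has $L_1$ norm at most $mh^2$, because $\mathbb E|g_{i-1}-1|\le2$. The total is at most $6mh^2$, and $h^2\le KL(\mu\|\mathcal D)$. This proves (5).

Now suppose that $\{Z>14mt/n\}$ has probability at least $e^{-t}$. Let $Q$ be the law of the sample conditioned on this event. It is exchangeable, and $KL(Q\|\mathcal D^n)\le t$. Let $\mu_j$ be the $Q$-conditional law of $u_{j+1}$ given $u_1,\dots,u_j$, and put $I_j=\mathbb E_QKL(\mu_j\|\mathcal D)$.

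The chain rule gives $\sum_{j<n}I_j\le t$. For $i\ge j$, exchangeability shows that $u_{i+1}$ also has conditional law $\mu_j$ given $u_1,\dots,u_j$. Therefore
$$I_i-I_j=\mathbb E_QKL(\mu_i\|\mu_j)\ge0,$$
and so $I_j\le2t/n$ for $j\le n/2$. The range $[0,n/2]$ contains $\lfloor n/(2m)\rfloor\ge n/(4m)$ consecutive intervals of length $m$. Hence some $j\le n/2-m$ has $I_{j+m}-I_j\le8mt/n^2$.

Let $Q'$ be the conditional law of $(u_{j+1},\dots,u_{j+m})$ given $u_1,\dots,u_j$. Then
$$\mathbb E_QKL(Q'\|\mu_j^m)=\sum_{i=j}^{j+m-1}(I_i-I_j)\le8m^2t/n^2.$$
By exchangeability, Pinsker's inequality and (5),
$$\mathbb E_QZ=\mathbb E_Q\big[\mathbb E_{Q'}F-\mathbb EF-\mathbb E_{\mu_j}\phi F\big]\le\frac{2m\sqrt t}{n}+6mI_j\le\frac{14mt}{n}.$$
This contradicts the definition of $Q$. The same argument applies to $-Z$. ∎

The next lemma makes chaining over horizons possible. The functions $F_{a,k}$ and $F_{a,k/2}$ need not be close, but mixing controls the difference of their projections. Dyadic grouping of lags is familiar from martingale approximation in the tradition of Maxwell and Woodroofe (2000). All terms with horizon $1/2$ are set to zero.

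**Lemma B.2.** *For every $a$ and every power of two $k$,*
$$\|\phi\hat F_{a,k}-\phi\hat F_{a,k/2}\|_2\le4\sqrt{k\beta_k}+12k\Delta.$$

*Proof.* By (4) and Lemma A.1, replacing $\hat F$ with $F$ in both terms costs at most $12k\Delta$. For $k\le2$, use $|\phi F_{a,k}|\le k$ and $\beta_k=1$. Otherwise put $i=k/4$, and let $k'\in\{k/2,k\}$.

The coordinates $j>i$ are the users of periods $1,\dots,k'-i$. By (3) and (4),
$$\Big\|\sum_{j>i}\psi_jF_{a,k'}\Big\|_2\le\sqrt{k\beta(i)}.$$

The remaining users are independent of $b_{k'-i+1}$. So
$$\mathbb E[F_{a,k'}\mid v_1,\dots,v_i]=\sum_bP(b_{k'-i+1}=b)\,G(b;v_1,\dots,v_i),$$
where $G\in[0,1]$ does not depend on $k'$. For both values of $k'$, the law of $b_{k'-i+1}$ is within $\beta(i)$ of the stationary marginal. The two conditional expectations thus differ by at most $2\beta(i)$. By (4), the coordinates $j\le i$ contribute at most $2\sqrt i\,\beta(i)\le\sqrt{k\beta(i)}$ to the difference. Add the three bounds. ∎

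**Proof of Theorem 3.5.** For each power of two $k\le m$, choose a $\beta(k)$-net of $\{\hat F_{a,k}\}$ in $L_1(\mathcal D^k)$, indexed by at most $e^{E_k}$ mechanisms. Let $a_k$ be the representative of $a$, with net points representing themselves. These nets do not depend on the user sample.

*Step 1: reduction to the last net.* Let $\eta=\beta(m)$, $l=\lfloor n/m\rfloor$ and $\lambda=4/9$. Put
$$\mathcal G=\{|\hat F_{a,m}-\hat F_{a_m,m}|:a\in\mathcal A\},\qquad Y=\sup_{g\in\mathcal G}(U_ng-2\mathbb Eg).$$
A U-statistic is an average over permutations of means of $l$ independent blocks (Hoeffding 1963). Apply Jensen's inequality and offset symmetrization (as in Liang, Rakhlin, and Sridharan 2015). With independent $X_i,X_i'\sim\mathcal D^m$ and random signs $\sigma_i$,
$$\mathbb Ee^{\lambda lY}\le\mathbb E\sup_{g\in\mathcal G}\exp\Big(\lambda\sum_{i\le l}\Big[\tfrac32\sigma_i\big(g(X_i)-g(X_i')\big)-\tfrac12\big(g(X_i)+g(X_i')\big)\Big]\Big).$$
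For a fixed $[0,1]$-valued $g$, the mean over the signs is at most $1$, because $\frac98\lambda^2(y-y')^2\le\frac\lambda2(y+y')$ for $y,y'\in[0,1]$.

On the $2l$ points, $\mathcal G$ has an empirical $L_1$ cover of radius $\eta$ and size $e^{2E_m}$: approximate $\hat F_{a,m}$ and keep $\hat F_{a_m,m}$. Passing to this cover changes the sum by at most $4l\eta$. Hence $\mathbb Ee^{\lambda l(Y-4\eta)}\le e^{2E_m}$. Since $\mathbb Eg\le\eta$, with probability at least $1-e^{-t}$,
$$\sup_{g\in\mathcal G}(U_ng+\mathbb Eg)\le7\eta+Cm(E_m+t)/n.$$
At this cost, we may restrict the supremum defining $\Xi$ to the last net.

*Step 2: linearization.* Apply Lemma B.1 with $t+E_m$ and take a union bound. With probability at least $1-2e^{-t}$, every $a$ in the last net satisfies
$$|U_n\hat F_{a,m}-\mathbb E\hat F_{a,m}-P_n\phi\hat F_{a,m}|\le14m(E_m+t)/n.$$

*Step 3: chaining over horizons.* For such $a$ we have $a_m=a$, so
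$$\phi\hat F_{a,m}=\sum_kD_{a,k},\qquad D_{a,k}=\phi\hat F_{a_k,k}-\phi\hat F_{a_{k/2},k/2}.$$
At level $k$ there are at most $e^{2E_k}$ distinct functions $D_{a,k}$. Each has mean zero and is bounded by $2k$. By (4), $\|\phi\hat F_{a_k,k}-\phi\hat F_{a,k}\|_2\le\sqrt{k\beta(k)}$, and similarly at level $k/2$. Lemma B.2 then gives
$$\|D_{a,k}\|_2\le6\sqrt{k\beta_k}+12k\Delta.$$

Apply Bernstein's inequality to each function with failure probability $2e^{-3E_k-t}$. The total failure probability is at most $\sum_ke^{-t}/k\le2e^{-t}$. Outside that event,
$$|P_nD_{a,k}|\lesssim\big(\sqrt{k\beta_k}+k\Delta\big)\sqrt{\frac{E_k+t}{n}}+\frac{k(E_k+t)}{n}.$$
Finally, use $2\Delta\sqrt{(E_k+t)/n}\le\Delta^2+(E_k+t)/n$ and $\sum_kk\le2m$, and combine the three steps. ∎

### C. Total Error Bounds

**Proof of Theorem 3.6.** Theorems 3.1 and 3.5 give, with conditional probability at least $1-5e^{-t}$,
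$$\mathrm{err}\lesssim\beta_m+\sum_k\sqrt{k\beta_k\Big(\Delta^2+\frac{E_k+t}{n}\Big)}+m\Big(\Delta^2+\frac{E_m+t}{n}\Big).\tag{6}$$

Under algebraic mixing, $m\asymp\epsilon^{-1/\gamma}$. Summing geometric series shows that for $j=1,2$,
$$\sum_k\sqrt{k^j\beta_k}\lesssim\epsilon\sqrt{s_j(\epsilon)},\qquad m^j\lesssim\epsilon\,s_j(\epsilon).\tag{7}$$
Theorem 3.4 permits either $E_k=Cdk\log\kappa$ or $E_k=Cd\log(\kappa|\mathcal B|/\epsilon)$. Choose the one corresponding to the minimum in $W$.

Under geometric mixing, $m\asymp\tau\log(1/\epsilon)$. With $w=\min\{\tau\log\kappa,\log(\tau\kappa|\mathcal B|)\}$, Theorem 3.4 permits $E_k=Cdw(1+k/\tau)$. Moreover, $\sum_k\sqrt{k\beta_k(1+k/\tau)}\lesssim\sqrt\tau$ and $mE_m\lesssim dw\tau\log^2(1/\epsilon)$.

In both cases, therefore,
$$\sum_k\sqrt{k\beta_k}\lesssim\epsilon\sqrt V,\qquad m\lesssim\epsilon V,\qquad\sum_k\sqrt{k\beta_kE_k}\lesssim\epsilon\sqrt W,\qquad mE_m\lesssim\epsilon W.$$
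Take $t=cn/V$. Since $W\gtrsim V$, the condition $n\ge CW$ ensures $t\ge1$ and $n\ge2m$. On $\{\Delta^2\le c/V\}$, inequality (6) gives $\mathrm{err}\le\epsilon/2$ if $c_*$ and $c$ are small and $C$ is then chosen large. ∎

**Proof of Theorem 3.7.** Consider the modified system in which each mechanism sends the signals of its center. It satisfies (2), its $\Delta$ is no larger, and its risks differ from the original risks by at most $\alpha\delta$.

Put $\eta=\beta(m)/8\asymp\epsilon$ and $N_1=\mathcal N_1(\eta,n)$. If $N_1+1\ge e^{n\eta/2}$, the claimed bound exceeds $1$, so assume otherwise.

Suppose one cell contains $N_1+1$ losses that are pairwise more than $8\eta$ apart in some $L_1(Q)$. On $n$ draws from $Q$, Chernoff's bound shows that a given pair has empirical distance at most $4\eta$ with probability at most $e^{-n\eta}$. Some sample thus separates all pairs by more than $4\eta$. This contradicts the definition of $N_1$.

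Within a cell the simulated behavior has a common law, so a net for the losses yields a net for the rollouts. Hence $\mathcal N^{(k)}(\beta(k))\le NN_1$ for $k\le m$. Apply (6) and (7) with
$$E_k=E:=\log(2mNN_1),\qquad t=cn/s_1(\epsilon)-E.$$
The failure probability is $5e^{-t}=10mNN_1e^{-cn/s_1(\epsilon)}$. If $t<1$, this exceeds $1$ and there is nothing to prove. ∎

**Proof of Corollary 3.9.** The tests $a(q)>y$ and $a(q)\ge y$ together have VC dimension at most $d$. Indeed, on the finitely many mechanisms witnessing a shattering, a weak test equals a strict test with a slightly smaller threshold.

Let the outcome be the index of the piece containing $a(q)$. It is nondecreasing in $a(q)$, so its pseudo-dimension is at most $d$. The loss is monotone in $a(q)$ on each of three intervals, so a test $L>y$ is determined by at most six tests on $a(q)$. If $l\ge d$ points are shattered, Sauer's lemma gives $2^l\le(6el/d)^d$. Thus $l\le Cd$. ∎

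### D. Lower Bounds

**Construction.** Let $r=\lfloor\log_2\kappa\rfloor$. A mechanism is a vector of reserves $a(1),\dots,a(d)\in[0,1)$. Write $a_{q,j}$ for the $j$th binary digit of $a(q)$. Fix:

- a finite set $\mathcal K$ of positive integers, called scales;
- disjoint nonempty digit sets $J_k\subseteq\{1,\dots,kr\}$, with $N_k=d|J_k|$;
- weights $p_k>0$ with $p=\sum_kp_k\le1/4$.

In this section, sums over $k$ run through $\mathcal K$.

With probability $p_k/(2k)$, a user has scale $k$ and equals $(k,q,j,y)$. Here $(q,j)$ is uniform on $\{1,\dots,d\}\times J_k$. The bit $y$ equals an unknown bit $\theta_{q,j}$ with probability $1/2+\eta_k$, where
$$\eta_k=\tfrac14\min\big\{1,\sqrt{kN_k/(np_k)}\big\}.$$
All other users equal a single *ordinary* user.

The agents are deterministic and start idle. While they are idle, the signal reveals the user. An ordinary user leaves them idle. A user $(k,q,j,y)$ makes them busy for the next $2k$ periods, during which they ignore new users.

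In the first $k$ busy periods, they read the first $\max J_k$ digits of $a(q)$, at most $r$ per period. To read $r'$ digits, they divide the dyadic interval of their current prefix into $2^{r'}$ equal parts. The outcome, which is sent as the signal, is one plus the number of interior cut points that are at most $a(q)$. In all other periods the outcome is $1$.

In each of the last $k$ busy periods, the loss is $1$ if the stored $j$th digit differs from $y$. All other losses are $0$.

A busy state records the triggering user, a clock and the prefix. The loss depends only on the state. At each $(b,u)$, the outcome is a nondecreasing function of one coordinate of $a$. Among any $d+1$ threshold tests, two use the same coordinate and are nested. The space therefore has dimension $(d,\kappa)$. Only $\mathcal D$ depends on $\theta$.

**Lemma D.1.** *If a learner has error at most $\epsilon$ with probability at least $0.95$ for every $\theta$, then*
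$$\sum_k\min\big\{p_k,\sqrt{kp_kN_k/n}\big\}<64\epsilon.\tag{8}$$

*Proof.* We use Assouad's method. By the renewal-reward theorem, the second halves of scale-$k$ busy spells occupy a fraction $p_k/(2(1+p))$ of the time. Let $f_k$ be the fraction of the $N_k$ digits at which $\hat a_{q,j}\ne\theta_{q,j}$. The mean loss in those periods is $1/2-\eta_k+2\eta_kf_k$. The sets $J_k$ are disjoint, so some mechanism matches all of $\theta$. The generalization error is thus
$$X=\frac1{1+p}\sum_kp_k\eta_kf_k.$$

Flipping one bit at scale $k$ changes the law of the sample by KL divergence at most
$$n\cdot\frac{p_k}{2kN_k}\cdot16\eta_k^2\le\frac12.$$
By Pinsker's inequality, the total variation distance is at most $1/2$. Under a uniform prior on $\theta$, each digit is therefore wrong with probability at least $1/4$.

With $\Lambda=\sum_kp_k\eta_k$, we get $X\le\Lambda$ and $\mathbb EX\ge\Lambda/8$. So $P(X>\Lambda/16)\ge1/16>0.05$ for some $\theta$. This forces $\Lambda<16\epsilon$, which is (8). ∎

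**Lemma D.2.** *The construction satisfies (2) in each of the following cases.*

*(i) Algebraic mixing, with $\mathcal K=\{k\}$ and $p=\frac14(6k)^{-\gamma}$.*

*(ii) Geometric mixing, with $\mathcal K=\{\tau\}$ and $p=1/32$.*

*(iii) Algebraic mixing with $\gamma=2$, where $\mathcal K$ consists of powers of two and $p_k=c_0k^{-2}$ for a small absolute constant $c_0$.*

*Proof.* Let $K_a$ be the transition kernel of $b_t$, and let $\bar\pi$ be its stationary law. Put $\omega_j=\sup_s\mathbb E\|K_a^j(b_s,\cdot)-\bar\pi\|_{TV}$. Since $x_s$ determines $b_{s+1}$ and users are independent, it suffices to show $\omega_j\le\beta(j+1)$ for $j\ge0$. Note that at any time, and under $\bar\pi$, a scale-$k$ spell is in progress with probability at most $p_k$.

Suppose there is one scale. Both $K_a^j(\text{idle},\cdot)$ and $\bar\pi$ put mass at least $1-p$ on the idle state, so $\omega_j\le2p$. From any state, $2k$ ordinary users lead to the idle state, and this event has probability at least $1-p$. Thus $K_a^{2k}$ contracts total variation by the factor $p$. With $i=\max\{1,\lfloor j/(2k)\rfloor\}$, we obtain $\omega_j\le2p^i$.

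Case (i) follows from $j+2\le(6k)^i$. Case (ii) follows from $\lfloor(j+1)/\tau\rfloor\le2i+2$ and $2\cdot32^{-i}\le4^{-i-1}$.

For (iii), run one copy from $b_s$ and one from $\bar\pi$, using the same users. They agree forever once both are idle. Let $R_1,R_2$ be the remaining lengths of their initial spells. Let $Y_i=2k$ if the $i$th new user has scale $k$, and $Y_i=0$ if that user is ordinary. Put $z=j+1$. If the copies differ after $j$ steps, at least one is busy at each of $z$ consecutive times. Hence
$$z\le R_1+R_2+\sum_{i=1}^jY_i.$$

We have $P(R_1\ge z/4)\le\sum_{2k\ge z/4}p_k\lesssim c_0z^{-2}$, and likewise for $R_2$. Also
$$P(\max_{i\le j}Y_i>z)\le z\sum_{2k>z}\frac{p_k}{2k}\lesssim c_0z^{-2}.$$
The truncated variables $Y_i'=Y_i\mathbf 1\{Y_i\le z\}$ are independent and satisfy
$$\mathbb EY_i'\le1/4,\qquad\mathbb E(Y_i')^2\lesssim c_0,\qquad\mathbb E(Y_i')^4\lesssim c_0z.$$
The fourth central moment of their sum is therefore $O(c_0z^2)$. Markov's inequality gives $P(\sum_iY_i'\ge z/2)\lesssim c_0z^{-2}$. Altogether, $\omega_j\le Cc_0(j+1)^{-2}\le(j+2)^{-2}$ for small $c_0$. ∎

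**Proof of Theorem 3.8.** We apply (8) to the systems of Lemma D.2. Note that $r\asymp\log\kappa$.

(a) For $\gamma\ne2$, use case (i) with $J_k=\{1,\dots,kr\}$. Whenever $p\ge64\epsilon$, inequality (8) forces
$$n\gtrsim dr\,k^2p/\epsilon^2.$$
For $\gamma>2$, take $k=1$. For $\gamma<2$, take the largest $k$ with $p\ge64\epsilon$, so that $k\asymp\epsilon^{-1/\gamma}$. These choices give $n\gtrsim dr\epsilon^{-2}$ and $n\gtrsim dr\epsilon^{-1-2/\gamma}$, respectively.

For $\gamma=2$, use case (iii) with all powers of two in $[2,\epsilon^{-1/4}]$, and let $J_k=\{kr/2+1,\dots,kr\}$. For small $\epsilon$, each $p_k\ge c_0\sqrt\epsilon\ge64\epsilon$. Every minimum in (8) must therefore equal its second entry, which is $\sqrt{c_0dr/(2n)}$. There are $\Theta(\log(1/\epsilon))$ scales, so $n\gtrsim dr\epsilon^{-2}\log^2(1/\epsilon)$.

(b) Use case (ii) with $J_\tau=\{1,\dots,w\}$, where $w=\min\{\tau r,\lfloor\frac14\log_2S\rfloor\}$. The number of states is at most
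$$1+(2dw)(2\tau)2^{w+1}\le9d\tau4^w\le9d\tau\sqrt S\le S.$$
For $\epsilon\le2^{-11}$, inequality (8) gives $n\gtrsim d\tau w/\epsilon^2$.

(c) Use case (i) with $d=1$ and $J_k=\{1\}$, and keep only the mechanisms $0$ and $1/2$. When $p\ge64\epsilon$, inequality (8) gives $n\gtrsim kp/\epsilon^2$. Take $k=1$ if $\gamma>1$, and the largest $k$ with $p\ge64\epsilon$ if $\gamma<1$. ∎
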